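\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Structure Learning of Sparse Graphical Models in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph of a sparse graphical model on $d$ variables can be learned from $O(\log d)$ samples, but the standard algorithms examine every pair of variables and take at least $d^2$ time. We show that $O(d^{1.582})$ time suffices, still with $O(\log d)$ samples. The exponent is $2\omega/3+\epsilon$, where $\omega$ is the matrix multiplication exponent. It does not depend on the degree or on the edge strength, and it matches the best exponent known to us for finding a single weak edge. The bound holds for Gaussian Graphical Models (GGMs) whose precision matrix has bounded row sums, when each local machine sends only the signs of its samples. No incoherence or correlation decay is assumed. With finer quantization it extends to walk-summable GGMs, where the condition number costs only a logarithmic factor in time. It also holds for bounded-width Ising models at every fixed temperature. For binary Markov random fields of even order $r$, the time improves from $d^r$ to $d^{\omega r/3+\epsilon}$.
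\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} the dependencies in a large network consumes samples, communication and computing time. For sparse graphical models the first two are small. With $d$ variables, $O(\log d)$ samples determine the graph, so the input and the output both have size nearly linear in $d$. Computing time is the dominant cost, because the standard estimators consider all $\binom d2$ possible edges.

We study this cost in the setting of Tavassolipour et al.\ \cite{source}. Each of $d$ local machines observes one coordinate of a Gaussian vector, and a central machine must find the zero pattern of the precision matrix. They showed that, under an incoherence condition, the signs of $O(\log d)$ samples are enough. Their central machine forms a $d\times d$ matrix and runs the graphical lasso on it. We ask whether quadratic time can be avoided.

When the graph has one edge, this is the \emph{light bulb problem} \cite{lvaliant}: find the one correlated pair among $d$ random binary strings. It can be solved in time $d^{2\omega/3+\epsilon}$ for any fixed correlation \cite{kkk,alman}. For a general graph, listing the correlated pairs does not work. Adjacent variables can be uncorrelated, and the list can have quadratic length. For instance, let the precision matrix be the Laplacian of a bounded-degree expander plus $I/d$. Then all but $O(d)$ pairs have correlation bounded away from zero.

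We prove that the single-edge exponent is nevertheless achievable in three general settings.
\begin{itemize}
\item \emph{Signs method} (Theorem \ref{thm:signs}). The local machines send one bit per sample, and the precision matrix has bounded row sums. This covers every model treated in \cite{source}.
\item \emph{High-resolution method} (Theorem \ref{thm:high}). The local machines send finely rounded samples. This covers a larger class, including all bounded-degree walk-summable models. The sample size does not depend on the condition number.
\item \emph{Binary Markov random fields} (Theorem \ref{thm:mrf}). This covers bounded-width Ising models and models with higher-order interactions.
\end{itemize}
In each setting, edges must have a minimum strength.

All three algorithms run $d$ greedy regressions side by side. A regression does not need its best next variable. When some variable has correlation $\rho$ with its residual, any variable with correlation $\rho^{b}$ will do, for a constant $b$. We show how to supply one such variable to every regression in total time $d^{2\omega/3+\epsilon}$, however many correlated pairs there are.

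Section \ref{sec:related} reviews earlier work and Section \ref{sec:problem} gives the assumptions. Section \ref{sec:search} develops the search procedure. Sections \ref{sec:signs}, \ref{sec:high} and \ref{sec:mrf} prove the three theorems, and Section \ref{sec:conclusion} discusses their limitations.

\section{Related Work}\label{sec:related}
Neighborhood selection \cite{mb}, the graphical lasso \cite{ravikumar} and CLIME \cite{clime} learn sparse GGMs from $O(\log d)$ samples under conditioning assumptions. Misra et al.\ \cite{misra} removed these assumptions by exhaustive search over neighborhoods. Kelner et al.\ \cite{kkmm} gave polynomial-time algorithms without a condition number bound for walk-summable models. Section \ref{sec:high} follows their plan of greedy selection and pruning, and adapts their structural bounds. The Chow--Liu algorithm was analyzed on sign data in \cite{trees}. As given, all these methods take at least quadratic time.

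For Ising models, Bresler \cite{bresler} obtained time $\tilde O(d^2)$ at bounded degree without correlation decay. Klivans and Meka \cite{km} obtained it at bounded width. For interactions of order $r$, the algorithms of \cite{km,hkm} examine all $r$-tuples of variables.

Hashing solves the light bulb problem with an exponent that tends to $2$ as the correlation tends to zero \cite{prr}. G.~Valiant \cite{gvaliant} obtained the first exponent bounded away from $2$, by amplifying correlations, adding vectors in groups and multiplying matrices. Karppa, Kaski and Kohonen \cite{kkk} improved it to $2\omega/3+\epsilon$, and Alman \cite{alman} simplified the algorithm. Our Lemma \ref{lem:block} is a version of their technique. The listing algorithms in \cite{gvaliant,kkk} are fast only if few pairs are correlated. Lemma \ref{lem:search} has no such requirement.

Dhillon et al.\ \cite{dhillon} proposed using nearest neighbor search inside greedy coordinate descent. With hashing as the search method, the saving in the exponent again vanishes for weak edges. Peixoto \cite{peixoto} gave a heuristic for subquadratic network reconstruction. To our knowledge, no earlier algorithm provably learns any of our three model classes with an exponent bounded away from that of exhaustive pair or tuple search, uniformly in the model parameters.

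\section{Problem Formulation}\label{sec:problem}
Let $X\sim\mathcal N(0,Q)$ in $\R^d$, with $d\ge2$, $Q_{jj}=1$ and $\Theta=Q^{-1}$. Note that $\Theta_{jj}\ge1$. Distinct vertices $u,v$ are adjacent when $\Theta_{uv}\ne0$, and $\Delta\ge1$ bounds the degrees. Machine $j$ holds the $j$-th coordinates of $n$ independent samples $x^{(1)},\dots,x^{(n)}$. The parameters $\kappa\in(0,1)$ and $L\ge1$ below are known.

\begin{assumption}[Edge strength \cite{misra}]\label{as:edge}
Every edge satisfies $|\Theta_{uv}|\ge\kappa\sqrt{\Theta_{uu}\Theta_{vv}}$.
\end{assumption}

\begin{assumption}[Row sums \cite{clime}]\label{as:row}
Every $u$ satisfies $\sum_v|\Theta_{uv}|\le L$.
\end{assumption}

\begin{assumption}[Conditional row sums]\label{as:cond}
Every $u$ satisfies $\sum_{v\ne u}|\Theta_{uv}|\sqrt{\Var(X_v\mid X_u)}\le L\sqrt{\Theta_{uu}}$.
\end{assumption}

Assumption \ref{as:row} implies Assumption \ref{as:cond}. The next lemma relates them to earlier conditions. We use the fact that a walk-summable precision matrix becomes diagonally dominant after rescaling the variables (see \cite{kkmm}). Walk-summable models include all attractive models and all trees.

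\begin{lemma}
(a) Let $S$ be the support of $\Theta$ and $\Gamma=Q\otimes Q$. Suppose, as in \cite{source}, that the absolute row sums of $(\Gamma_{SS})^{-1}$ are at most $\kappa_\Gamma$ and that $|\Theta_{uv}|\ge\theta_{\min}$ on edges. Then Assumptions \ref{as:edge} and \ref{as:row} hold with $\kappa=\theta_{\min}/\kappa_\Gamma$ and $L=(\Delta+1)\kappa_\Gamma$.

(b) A walk-summable model satisfies Assumption \ref{as:cond} with $L=\sqrt\Delta$.
\end{lemma}
\begin{proof}
(a) The identity $Q\Theta Q=Q$ gives $\Gamma_{SS}\Theta_S=Q_S$. Hence every entry of $\Theta$ has absolute value at most $\kappa_\Gamma$.

(b) Assumption \ref{as:cond} is invariant under rescaling, so take $\Theta$ diagonally dominant. For an edge $uv$, let $z$ have entry $1$ at $u$, entry $\sign(\Theta_{uv})$ at $v$, and zeros elsewhere. Then $\Theta\succeq|\Theta_{uv}|zz^T$, so $\Var(X_v\mid X_u)\le z^TQz\le1/|\Theta_{uv}|$. The sum in Assumption \ref{as:cond} is therefore at most $\sum_{v\ne u}\sqrt{|\Theta_{uv}|}\le\sqrt{\Delta\Theta_{uu}}$.
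\end{proof}

\subsection{Channel and Computation Model}
As in the Signs method of \cite{source}, we take a reliable channel code as given. Time is counted from the moment the central machine holds the decoded messages. Real arithmetic, elementary functions, rounding and random sampling have unit cost.

For every $\epsilon>0$, two $t\times t$ matrices can be multiplied in time $O(t^{\omega+\epsilon})$, where $2\le\omega<2.372$ \cite{dwz}. Put
\[
\alpha=2\omega/3,\qquad\text{so that}\qquad 4/3\le\alpha<1.5814 .
\]
Constants in $O(\cdot)$ may depend on $\epsilon$. For $t\ge1$, $\poly(t)$ denotes a quantity bounded by $(2t)^C$, where $C$ depends only on $\epsilon$. In Section \ref{sec:mrf} these constants may also depend on $r$. Since $\epsilon$ is arbitrary, it suffices to prove time bounds with $O(\epsilon)$ in place of $\epsilon$. An algorithm that exceeds its stated time is halted and counted as failing.

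\section{Finding One Partner for Every Vector}\label{sec:search}
Consider \emph{queries} $(p_u)_{u\in U}$ and \emph{targets} $(q_v)_{v\in V}$ in the unit ball of $\R^n$. If $|\ip{p_u}{q_v}|\ge t$, we call $(u,v)$ a \emph{$t$-pair} and call $u$ and $v$ \emph{$t$-partners}.

A \emph{$(\rho,\tau)$-search} returns, for each query, either a $\tau$-partner or nothing. It \emph{fails} if it returns nothing for some query that has a $\rho$-partner. Every candidate is checked by computing its inner product, so returned partners are always valid. The vectors are arbitrary, and all probabilities in this section refer to the algorithm's own randomness.

For the next two lemmas, fix $\epsilon\le1/10$ and put $k=4/\epsilon$. Let $N=g^3$, where the integer $g$ is sufficiently large in terms of $\epsilon$. Assume $0<\rho\le1/2$ and $N\ge\rho^{-2/\epsilon}$. When $U$ and $V$ are divided into groups, a \emph{block} is the product $A\times B$ of a query group and a target group.

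\begin{lemma}\label{lem:block}
Suppose that either (i) $U$ has $g^3$ groups of size $1$ and $V$ has $g$ groups of size $g$, or (ii) both have $g^2$ groups of size $g$. In time $O(nN^{\alpha+7\epsilon})$ one can output at most one pair from each block, with the following guarantee. If a block contains a $\rho$-pair and no other $\rho^k$-pair, that pair is output with probability at least $0.9$.
\end{lemma}
\begin{proof}
Append one coordinate used only by queries and one used only by targets. This makes all vectors unit vectors without changing any $\ip{p_u}{q_v}$. For a standard Gaussian vector $Z$,
\[
\E\big[\sign\ip Z{p_u}\,\sign\ip Z{q_v}\big]=c_{uv}:=\tfrac2\pi\arcsin\ip{p_u}{q_v}.
\]
Let $m\in\{g,g^2\}$ be the number of pairs in a block, and set
\[
D=\Big\lfloor\frac{\epsilon\ln N}{2\ln(1/\rho)}\Big\rfloor\ge1,\qquad s=\lceil\sqrt m\,N^{3\epsilon}\rceil .
\]
Draw $sD$ independent Gaussian vectors, shared by all queries and targets. Multiply the resulting signs in batches of $D$ to obtain $\tilde p_u,\tilde q_v\in\{\pm1\}^s$. Then $\hat c_{uv}=\ip{\tilde p_u}{\tilde q_v}/s$ is an average of $s$ independent signs with mean $c_{uv}^D$.

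For a $\rho$-pair, $|c_{uv}|^D\ge\rho^{2D}\ge N^{-\epsilon}$. By Chebyshev's inequality, $\hat c_{uv}^2\ge N^{-2\epsilon}/4$ except with probability $4N^{-\epsilon}$. For a pair that is not a $\rho^k$-pair, $|c_{uv}|^D\le\rho^{kD}\le1/N\le s^{-1/2}$, and so $\E\hat c_{uv}^4=O(s^{-2})$.

Draw independent uniform signs $\xi_u,\xi'_v$. For subsets $A'$ and $B'$ of two groups, define
\begin{equation}\label{eq:F}
F(A',B')=\sum_{u\in A',\,v\in B'}\xi_u\xi'_v\hat c_{uv}^2
=\frac1{s^2}\Big\langle\sum_{u\in A'}\xi_u\tilde p_u\tilde p_u^T,\ \sum_{v\in B'}\xi'_v\tilde q_v\tilde q_v^T\Big\rangle .
\end{equation}
Number the elements within each group in binary. Let $A_j$ and $B_j$ consist of the elements whose $j$-th bit is $1$. We compute all $F(A_j,B)$ and $F(A,B_j)$.

Consider a block as in the statement. The products $\xi_u\xi_v'$ are orthonormal. Hence, in each sum, the pairs other than the $\rho$-pair contribute a term with second moment $O(m/s^2)=O(N^{-6\epsilon})$. Except with probability $O(N^{-2\epsilon}\log N)$, all these terms are below $N^{-2\epsilon}/8$ in absolute value. A sum then exceeds $N^{-2\epsilon}/8$ in absolute value exactly when it includes the $\rho$-pair. This reveals every bit of both indices.

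It remains to bound the time. The sign vectors cost $O(nNsD)$. For each bit, we form the $s\times s$ matrices in \eqref{eq:F}, flatten them, and obtain all their inner products by one matrix product.

In case (i), $s^2=O(gN^{6\epsilon})$, and forming the matrices directly costs $O(g^4N^{6\epsilon})$. The product has dimensions $g^3\times s^2\times g$. It splits into $O(g^2N^{6\epsilon})$ products of $g\times g$ matrices.

In case (ii), $s=O(gN^{3\epsilon})$. Each matrix is itself a product of dimensions $s\times g\times s$, so forming all of them takes $O(g^2N^{6\epsilon})$ products of $g\times g$ matrices. The final product has dimensions $g^2\times s^2\times g^2$. It splits into $O(N^{6\epsilon})$ products of $g^2\times g^2$ matrices.

Checking the $g^4$ candidates costs $O(ng^4)$. The bound follows from $4\le2+\omega\le2\omega$ and $g^{2\omega}=N^\alpha$.
\end{proof}

Lemma \ref{lem:block} needs the desired pair to be alone in its block. We arrange this by first answering the queries that have many partners.

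\begin{lemma}\label{lem:narrow}
If $|U|\le g^3$ and $|V|\le g^2$, a $(\rho,\rho^k)$-search can be done in time $O(nN^{\alpha+7\epsilon}\log N)$ with failure probability at most $1/N$.
\end{lemma}
\begin{proof}
Pad both lists with zero vectors. One trial compares every query with $100g$ random targets. It also partitions $V$ at random and applies Lemma \ref{lem:block}(i).

Let $u$ have a $\rho$-partner $v$. If $u$ has more than $g/10$ $\rho^k$-partners, the random comparisons find one with probability at least $1-e^{-10}$. Otherwise, the group of $v$ contains another such partner with probability at most $1/10$. In both cases the trial answers $u$ with probability at least $0.8$. Run $\lceil2\log_2N\rceil$ independent trials.
\end{proof}

\begin{lemma}\label{lem:search}
For every $\epsilon>0$ there is $b\ge1$ with the following property. For all $N\ge1$, $|U|,|V|\le N$ and $0<\rho,\delta\le1/2$, a $(\rho,\rho^b)$-search can be done with failure probability at most $\delta$ in time
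\[
O\big(n\rho^{-b}N^{\alpha+\epsilon}\ln(1/\delta)\big).
\]
The same holds when $U=V$ and only pairs with $v\ne u$ are considered.
\end{lemma}
\begin{proof}
We take $\epsilon\le1/10$ and prove the bound with $8\epsilon$ in place of $\epsilon$. Put $k=4/\epsilon$, $b=k^2$ and $\rho_1=\rho^k$. If $N\le\rho^{-b}$, or if $N$ is below a constant, compare all pairs. Otherwise pad both lists to a common size $N=g^3$. Lemmas \ref{lem:block} and \ref{lem:narrow} then apply with either threshold $\rho$ or $\rho_1$. One trial has three steps.

\emph{Step 1: queries with many partners.} Draw $\lceil200\ln N\rceil$ lists, each of $g^2$ independent uniform targets. Run Lemma \ref{lem:narrow} with threshold $\rho_1$ on each list, and replace every answered query by zero. A query with more than $g/100$ $\rho_1$-partners has one in some list, except with probability $N^{-2}$. Thus, with probability at least $0.99$, every remaining query has at most $g/100$ $\rho_1$-partners. Condition on this event. At most $g^4/100$ $\rho_1$-pairs remain.

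\emph{Step 2: targets with many partners.} Compare each target with $100g$ random queries, and mark it if a $\rho_1$-partner is found. The expected number of marked targets is at most $100g\cdot(g^4/100)/g^3=g^2$. With probability at least $0.99$ there are at most $100g^2$. In that case, split them into at most $100$ lists and run Lemma \ref{lem:narrow} on each with threshold $\rho$.

\emph{Step 3: the remaining pairs.} Partition both sides independently and uniformly into groups of size $g$. Apply Lemma \ref{lem:block}(ii) with threshold $\rho$.

Let $u$ be unanswered after Step 1, with a $\rho$-partner $v$. Suppose $v$ has more than $g^2/10$ remaining $\rho_1$-partners. Then $v$ is marked with probability at least $1-e^{-10}$, and Step 2 answers $u$ with probability at least $0.9$.

Suppose instead that $v$ has at most $g^2/10$ such partners. Two given elements share a group with probability at most $g^{-2}$. Count the other $\rho_1$-pairs in the block of $(u,v)$ according to whether they use $u$, use $v$, or use neither. Their expected number is at most
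\[
\frac g{100}\,g^{-2}+\frac{g^2}{10}\,g^{-2}+\frac{g^4}{100}\,g^{-4}\le0.12 .
\]
So Step 3 answers $u$ with probability at least $0.88\cdot0.9$.

A trial therefore answers any given query that has a $\rho$-partner with probability at least $1/2$. It costs $O(nN^{\alpha+7\epsilon}\log^2N)$. Run $\lceil\log_2(N/\delta)\rceil$ independent trials.

To exclude $v=u$, number the indices in binary. For each bit position and each bit value, match the queries having that value against the targets having the other value. This covers all pairs of distinct indices, at a polylogarithmic extra cost.
\end{proof}

\section{Signs Method}\label{sec:signs}
Machine $j$ sends $\hat x_j^{(i)}=\sign(x_j^{(i)})$ for $i\le n$. The covariance estimate of \cite{source} is a nonlinear function of inner products, so Lemma \ref{lem:search} does not apply to linear combinations of its entries. We first linearize it by sampling the power series of the sine. This device comes from Krivine \cite{krivine} and from random feature maps \cite{kar}. Put $c_0=\sinh(\pi/2)<3$.

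\begin{lemma}\label{lem:linear}
Let $0<\delta<1$ and $n\ge C\delta^{-2}\ln d$, for a large absolute constant $C$. With probability at least $1-d^{-3}$, the central machine can compute, in time $O(dn)$, unit vectors $a_j,a'_j\in\R^n$ such that
\[
|c_0\ip{a_j}{a'_l}-Q_{jl}|\le\delta\qquad\text{for all }j,l.
\]
\end{lemma}
\begin{proof}
Let $m_{jl}=\frac1n\sum_i\hat x_j^{(i)}\hat x_l^{(i)}$. Its mean is $\frac2\pi\arcsin Q_{jl}$. By Hoeffding's inequality, $|\sin(\pi m_{jl}/2)-Q_{jl}|\le\delta/2$ for all $j,l$, except with probability $d^{-5}$.

Draw an integer $\ell\ge0$ with probability $(\pi/2)^{2\ell+1}/(c_0(2\ell+1)!)$. Then draw $2\ell+1$ independent uniform sample indices. Let $A_j$ be the product of the signs of machine $j$ at these indices, and let $A_j'=(-1)^\ell A_j$. Given the data, $c_0\E[A_jA'_l]=\sin(\pi m_{jl}/2)$.

Take $n$ independent draws and divide by $\sqrt n$ to form $a_j$ and $a_j'$. Hoeffding's inequality bounds the additional error by $\delta/2$, except with probability $d^{-5}$. Since $\E e^\ell<\infty$, the total number of indices drawn is $O(n)$, except with probability $e^{-n}$.
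\end{proof}

\begin{theorem}\label{thm:signs}
Fix $\epsilon>0$, and let Assumptions \ref{as:edge} and \ref{as:row} hold. From $n=\poly(L/\kappa)\ln d$ sign bits per machine, the central machine can recover the graph and the signs of its edges, with probability at least $1-1/d$, in time
\[
\poly(L/\kappa)\,d^{2\omega/3+\epsilon}.
\]
\end{theorem}
\begin{proof}
With $b$ from Lemma \ref{lem:search}, set
\[
\eta=\frac\kappa{5L},\quad R=\frac L\eta,\quad\mu=\frac{\eta^2}L,\quad\rho=\frac\eta{4R},\quad t=2R\rho^b,\quad M=\Big\lfloor\frac L{t^2}\Big\rfloor+1 .
\]
Note that $2t\le\eta$ and $\mu\le1$. Apply Lemma \ref{lem:linear} with $\delta=1/(2M)$. For $w\in\R^d$ write $z(w)=\sum_jw_ja_j$, and define
\[
f_u(w)=\tfrac12w^TQw-w_u+\tfrac\mu2\|z(w)\|^2 .
\]
The first two terms sum to at least $-\Theta_{uu}/2\ge-L/2$. Hence
\begin{equation}\label{eq:bounded}
f_u\ge-L/2,\qquad\text{and}\qquad f_u(w)\le0\ \Longrightarrow\ \|z(w)\|\le R .
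\end{equation}
The purpose of the penalty is this bound on $\|z(w)\|$, which does not depend on the number of steps. The computable quantity
\[
G_v=\ip{z(w)}{c_0a'_v+\mu a_v}-\mathbb I(v=u)
\]
differs from $\partial_vf_u(w)$ by at most $\delta\|w\|_1$.

Each vertex $u$ keeps its own sparse vector $w$, initially zero, together with $z(w)$. In each round we run one $(\rho,\rho^b)$-search over pairs $v\ne u$, with failure probability $1/(Md^3)$. The queries are the vectors $z(w)/R$ of the active vertices. The targets are $(c_0a_v'+\mu a_v)/4$. We also compute $G_u$ directly.

If this yields a coordinate $v$ with $|G_v|\ge2t$, subtract $t\sign(G_v)$ from $w_v$. Every answer of the search is such a coordinate. Otherwise $u$ becomes inactive, and then $\max_v|G_v|<\eta$ provided the search did not fail.

During the first $M$ rounds $\|w\|_1\le tM$, so $|G_v-\partial_vf_u|\le t/2$. Since $\partial_v^2f_u=1+\mu\le2$, each update decreases $f_u$ by at least $\frac32t^2-t^2=t^2/2$. By \eqref{eq:bounded}, the queries stay in the unit ball and all vertices become inactive within $M$ rounds.

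Let $e_u$ be the $u$-th coordinate vector. The final vector of $u$ satisfies
\[
\|Qw-e_u\|_\infty\le\eta+t/2+\mu R\le\tfrac94\eta .
\]
Multiplying by $\Theta$ gives $\|w-\Theta e_u\|_\infty\le\frac94\eta L<\kappa/2$. Edges have $|\Theta_{uv}|\ge\kappa$, so thresholding $w$ at $\kappa/2$ recovers the neighbors of $u$ and their signs. The time is dominated by the $M=\poly(L/\kappa)$ searches. The failure probability is at most $2d^{-3}$.
\end{proof}

\begin{remark}
For fixed $L$ and $\kappa$, a graph with one edge is already an instance of the light bulb problem. A smaller exponent in Theorem \ref{thm:signs} would therefore improve on \cite{kkk,alman} for arbitrarily weak fixed correlation. The order $\log d$ of bits per machine is necessary whenever the class contains all perfect matchings, since there are $2^{\Omega(d\log d)}$ of them.
\end{remark}

\section{High-Resolution Method}\label{sec:high}
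Under Assumption \ref{as:cond}, variables can be nearly identical. The correlations relevant to regression can then be arbitrarily small. We measure them relative to the distance between the two variables, and we search separately at each distance scale.

Let $\Lambda\ge\max_u\Theta_{uu}$ be known. We first assume exact samples, and Remark \ref{rem:round} treats rounding.

\subsection{Progress of a Greedy Step}
Fix $u$. Put $\sigma^2=1/\Theta_{uu}$, $s_v=(1-Q_{uv}^2)^{1/2}$ and $s_*=\min_{v\ne u}s_v$. For a set $S$ not containing $u$, let $R_S=X_u-\E[X_u\mid X_S]$ and $V(S)=\E R_S^2$. Define the score
\[
\phi_S(v)=\frac{|\E[R_SX_v]|}{s_v\sqrt{V(S)}}\qquad(v\ne u).
\]

\begin{lemma}\label{lem:pop}
Under Assumptions \ref{as:edge} and \ref{as:cond}, the following hold.

(a) $\Lambda^{-1/2}\le s_*\le2L\sigma$.

(b) If $S$ misses a neighbor of $u$, then $V(S)\ge\sigma^2/(1-\kappa^2)$ and $\max_v\phi_S(v)\ge\kappa^2/L$.

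(c) If $\sqrt{V(S)}\le(K_1-1)s_*$, then every $v\ne u$ satisfies
\[
\Var(X_v\mid X_S)\le K_1^2s_v^2,\qquad V(S\cup\{v\})\le\big(1-\phi_S(v)^2/K_1^2\big)V(S).
\]
\end{lemma}
\begin{proof}
Write $X_u=\sum_{v\ne u}\beta_vX_v+\zeta$, where $\beta_v=-\sigma^2\Theta_{uv}$. The noise $\zeta$ has variance $\sigma^2$ and is independent of the other coordinates. Assumption \ref{as:cond} says that $\sum_v|\beta_v|s_v\le L\sigma$. Taking the covariance with $R_S$ gives
\begin{equation}\label{eq:progress}
V(S)-\sigma^2=\sum_v\beta_v\E[R_SX_v]\le L\sigma\sqrt{V(S)}\max_v\phi_S(v).
\end{equation}

(a) We have $s_v^2=V(\{v\})\ge\sigma^2\ge1/\Lambda$. The upper bound is trivial if $\sigma\ge1/2$. Otherwise, \eqref{eq:progress} with $S=\emptyset$ gives $3/4\le L\sigma/s_*$.

(b) Let $v\notin S$ be a neighbor. The variance of $X_u$ given all coordinates except $u$ and $v$ is $\sigma^2/(1-\Theta_{uv}^2/(\Theta_{uu}\Theta_{vv}))$. This gives the first claim. Thus $V(S)-\sigma^2\ge\kappa^2V(S)$, and \eqref{eq:progress} with $\sigma\le\sqrt{V(S)}$ gives the second.

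(c) The variable $X_v-Q_{uv}X_u$ has variance $s_v^2$. Hence $\Var(X_v\mid X_S)^{1/2}\le\sqrt{V(S)}+s_v\le K_1s_v$. Adding $v\notin S$ decreases $V(S)$ by $\E[R_SX_v]^2/\Var(X_v\mid X_S)$. For $v\in S$ the score is zero.
\end{proof}

For a linear combination $F$ of coordinates of $X$, let $\bar F\in\R^n$ be its vector of sample values divided by $\sqrt n$. Let $\mathcal E(m,\delta)$ be the event that
\[
|\ip{\bar F}{\bar F'}-\E FF'|\le\delta\sqrt{\E F^2\,\E F'^2}
\]
whenever $F$ and $F'$ together involve at most $m$ coordinates. For one set of $m$ coordinates this holds with probability $1-2e^{-t}$ once $n\ge C(m+t)/\delta^2$ \cite[Theorem 4.6.1]{vershynin}. By a union bound, $\mathcal E(m,\delta)$ has probability at least $1-d^{-3}$ once $n\ge C'm\delta^{-2}\ln d$.

Put $z_v=\bar X_v/\|\bar X_v\|$ and $D(u,v)=\min_\pm\|z_u\pm z_v\|$. Let $r_S$ be the least squares residual of $\bar X_u$ on $(\bar X_v)_{v\in S}$. The empirical score is
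\[
\psi_S(v)=\frac{|\ip{r_S}{z_v}|}{\|r_S\|\,D(u,v)} .
\]

\begin{lemma}\label{lem:emp}
On $\mathcal E(m,\delta)$ with $\delta\le1/4$, for $|S|\le m-2$ and $v\ne u$,
\[
(1-\delta)V(S)\le\|r_S\|^2\le(1+\delta)V(S),\qquad s_v/2\le D(u,v)\le2s_v .
\]
If also $\sqrt{V(S)}\le(K_1-1)s_*$, then
\[
\psi_S(v)\ge\tfrac14\big(\phi_S(v)-2\delta K_1\big),\qquad\phi_S(v)\ge\tfrac14\psi_S(v)-2\delta K_1 .
\]
\end{lemma}
\begin{proof}
The quantities $\|r_S\|^2$ and $V(S)$ are the minima of two functions whose ratio lies in $[1-\delta,1+\delta]$. This gives the first claim. Next, $1-\ip{z_u}{z_v}^2=\|r_{\{v\}}\|^2/\|r_\emptyset\|^2$ lies in $[\frac35s_v^2,\frac53s_v^2]$. The number $D(u,v)^2$ lies between this quantity and twice it, which gives the second claim.

Write $r_S=\bar F$, where $F-X_u$ is a combination of $X_S$. Then $\E F^2\le\|r_S\|^2/(1-\delta)\le4V(S)$. Let $F'=X_v-\E[X_v\mid X_S]$. Empirical orthogonality gives $\ip{r_S}{\bar X_v}=\ip{\bar F}{\bar F'}$, and population orthogonality gives $\E FF'=\E[R_SX_v]$. By Lemma \ref{lem:pop}(c),
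\[
|\ip{r_S}{\bar X_v}-\E[R_SX_v]|\le2\delta K_1s_v\sqrt{V(S)} .
\]
Finally, $\|r_S\|\|\bar X_v\|D(u,v)$ is within a factor $4$ of $s_v\sqrt{V(S)}$.
\end{proof}

\subsection{Searching at All Scales}
\begin{lemma}\label{lem:scales}
For every $\epsilon>0$ there are $K,b\ge1$ with the following property. Let $z_1,\dots,z_d\in\R^n$ be unit vectors with $D(u,v)\ge1/(2\sqrt\Lambda)$ for $u\ne v$. Let $0<\rho\le1$, $0<\delta'\le1/2$ and $\tau=(\rho/(12K))^b$. Each task below can be done with failure probability at most $\delta'$ in time
\[
O\big(n\tau^{-1}d^{\alpha+\epsilon}\ln(2\Lambda)\ln^2(1/\delta')\big).
\]

(a) For every $u$, find $v\ne u$ with $D(u,v)\le4K\min_{v'\ne u}D(u,v')$.

(b) Given unit vectors $y_u$, return for each $u$ either nothing or some $v\ne u$ with $|\ip{y_u}{z_v}|\ge\tau D(u,v)$. An answer is required whenever some $v\ne u$ has $|\ip{y_u}{z_v}|\ge\rho D(u,v)$.
\end{lemma}
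\begin{proof}
Take $\epsilon\le1$ and $K=18/\epsilon$. Use $O(\ln(2\Lambda))$ dyadic scales $h$, so that every pair has a scale with $h/2<D(u,v)\le h$.

At scale $h$ we use the hash $z\mapsto\lfloor\ip Zz/(Kh)+W\rfloor$ of \cite{datar}, where $Z$ is standard Gaussian and $W$ is uniform on $[0,1]$. Points at distance $t$ collide with probability $\E(1-t|Z_1|/(Kh))_+$. This is at least $1-1/K$ for $t\le h$, and at most $1/2$ for $t\ge Kh$.

Partition the $2d$ points $\pm z_v$ into cells using $\lceil5\log_2(2d)\rceil$ independent hashes. In each cell choose a point $c$, and discard the points farther than $Kh$ from it. Keep at most one representative $z'_v=\pm z_v$ of each vertex in each cell. Any two vertices in a cell then satisfy $D(u,v)\le2Kh$.

Two points at distance at most $h$ agree on all hashes with probability at least $(2d)^{-\epsilon}$. Some point is discarded for its distance with probability at most $(2d)^{-3}$. Repeat the partition $O(d^\epsilon\ln(d/\delta'))$ times at each scale. With probability at least $1-\delta'/2$, every pair of vertices then shares a cell at its own scale.

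For (a), take one other vertex from each cell containing $u$, and keep the closest. Let $v'$ be nearest to $u$. The cell shared by $u$ and $v'$ at their scale supplies a vertex within $2Kh<4KD(u,v')$.

For (b), treat each cell with at least two vertices separately. If $|\ip{y_u}c|>2Kh$, every other vertex $v$ of the cell has $|\ip{y_u}{z_v}|\ge Kh\ge D(u,v)/2$, and we return any of them. For the remaining $u$ in the cell, and all $v$ in the cell, set
\[
p_u=\frac13\Big(y_u,\ \frac{\ip{y_u}c}{Kh}\Big),\qquad q_v=\frac12\Big(\frac{z_v'-c}{Kh},\ 1\Big).
\]
These vectors lie in the unit ball, and $|\ip{p_u}{q_v}|=|\ip{y_u}{z_v}|/(6Kh)$. Run a $(\rho/(12K),\tau)$-search over pairs $v\ne u$, with failure probability $\delta'/(2d)$.

Every answer is valid because $6Kh\ge D(u,v)$. A pair with $|\ip{y_u}{z_v}|\ge\rho D(u,v)$ is a $\rho/(12K)$-pair in a cell at its own scale. So only one specified search per vertex needs to succeed.

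In each partition the cell sizes $N_i$ sum to at most $2d$, so $\sum_iN_i^{\alpha+\epsilon}\le(2d)^{\alpha+\epsilon}$. This gives the time bound with $3\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:high}
Fix $\epsilon>0$, and let Assumptions \ref{as:edge} and \ref{as:cond} hold. From $n=\poly(L/\kappa)\ln d$ samples, the central machine can recover the graph, with probability at least $1-1/d$, in time
\[
\poly(L/\kappa)\,d^{2\omega/3+\epsilon}\ln(2\Lambda).
\]
In particular, this holds with $L=\sqrt\Delta$ for every walk-summable model satisfying Assumption \ref{as:edge}.
\end{theorem}
\begin{proof}
Put $\rho=\kappa^2/(8L)$, and take $K$ and $\tau\le\rho$ from Lemma \ref{lem:scales}. Set
\[
K_1=16K+1,\qquad\delta=\frac\tau{16K_1},\qquad M=1+\Big\lceil2\Big(\frac{8K_1}\tau\Big)^2\ln(2K_1L)\Big\rceil .
\]
We work on $\mathcal E(M+3,\delta)$. Each of the at most $M+1$ calls to Lemma \ref{lem:scales} is given failure probability $d^{-3}/(M+1)$. Its distance hypothesis follows from Lemmas \ref{lem:pop}(a) and \ref{lem:emp}.

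For each $u$, start with $S=\{v_0\}$, where $v_0$ comes from Lemma \ref{lem:scales}(a). Then
\[
\sqrt{V(S)}=s_{v_0}\le16Ks_*=(K_1-1)s_*\le2K_1L\sigma .
\]
These bounds on $V(S)$ persist as $S$ grows.

In each round, apply Lemma \ref{lem:scales}(b) with $y_u=r_S/\|r_S\|$ for all active vertices. Add the returned vertex to $S$, or make $u$ inactive if nothing is returned.

A returned vertex has $\psi_S(v)\ge\tau$, and hence $\phi_S(v)\ge\tau/8$ by Lemma \ref{lem:emp}. Adding it multiplies $V(S)$ by at most $1-(\tau/(8K_1))^2$. Since $V(S)\ge\sigma^2$, every vertex becomes inactive within $M$ rounds. While $S$ misses a neighbor, some $v$ has $\phi_S(v)\ge8\rho$, and hence $\psi_S(v)\ge\rho$. So the final set $S$ contains all neighbors of $u$.

Finally, keep $v\in S$ exactly when $\|r_{S\setminus\{v\}}\|^2/\|r_S\|^2>1+\kappa^2/2$. For a non-neighbor, both population variances equal $\sigma^2$, so the ratio is at most $1+3\delta$. For a neighbor, it is at least $(1+\kappa^2)(1-2\delta)$. Since $\delta\le\kappa^2/16$, the test is correct. All least squares computations together cost $dn\poly(M)$.
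\end{proof}

\begin{remark}\label{rem:round}
The proof uses the data only through $\mathcal E(M+3,\delta)$. The $j$-th coefficient of $F$ equals $\E[F(\Theta X)_j]$, so its absolute value is at most $\sqrt{\Lambda\E F^2}$. Rounding the samples to accuracy $\delta/(10(M+3)\sqrt\Lambda)$ therefore moves $\bar F$ by at most $\frac\delta{10}\sqrt{\E F^2}$. If the exact samples satisfy $\mathcal E(M+3,\delta/2)$, the rounded ones satisfy $\mathcal E(M+3,\delta)$. Thus $O(\log(\Lambda n))$ bits per sample suffice. With exact samples the algorithm is invariant under rescaling, so the variances need not be known.
\end{remark}

\section{Binary Markov Random Fields}\label{sec:mrf}
Now let $X\in\{\pm1\}^d$ have law proportional to $\exp(\sum_{|I|\le r}\theta_Ix_I)$, where $x_I=\prod_{j\in I}x_j$. Two vertices are adjacent if they belong to a common $I$ with $\theta_I\ne0$.

\begin{assumption}\label{as:mrf}
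For known $L\ge1$ and $0<\gamma\le1$, every vertex has width $\sum_{I\ni u}|\theta_I|\le L$. For every edge $uv$, the mutual information of $X_u$ and $X_v$ given all other coordinates is at least $\gamma$ nats.
\end{assumption}

For an Ising model ($r=2$) with $|\theta_{uv}|\ge\theta_{\min}$ on edges, one may take $\gamma=\theta_{\min}^2e^{-8L}/2$. Indeed, given the other coordinates, the pair has covariance $8\sinh(2\theta_{uv})/Z^2$, where its normalizing constant satisfies $Z\le4e^{2L}$. By Pinsker's inequality, the mutual information is at least half the squared covariance.

\begin{theorem}\label{thm:mrf}
Fix $r\ge2$ and $\epsilon>0$, and let Assumption \ref{as:mrf} hold. From $n=\poly(L/\gamma)\ln d$ samples, the graph can be recovered with probability at least $1-1/d$ in time $\poly(L/\gamma)\,d^{\alpha_r+\epsilon}$, where
\[
\alpha_r=\omega r/3\ \text{ for even }r,\qquad\alpha_r=1+\omega(r-1)/3\ \text{ for odd }r.
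\]
\end{theorem}
\begin{proof}
Put $\rho=\gamma/(32L)$ and $\tau=\rho^b$, with $b$ from Lemma \ref{lem:search}. Fix $u$. We consider multilinear polynomials $p$ of degree at most $r-1$ that do not involve $x_u$. Write $\|p\|_1$ for the sum of the absolute values of the coefficients. Define the logistic loss
\[
f(p)=\E\big[\ln(2\cosh p(X))-X_up(X)\big],
\]
and let $\hat f$ be its empirical version.

The minimum $f^*$ of $f$ is the entropy of $X_u$ given the other coordinates. It is attained at $p^*=\sum_{I\ni u}\theta_Ix_{I\setminus\{u\}}$, and $\|p^*\|_1\le L\le1/\tau$. If $p$ omits a neighbor of $u$, then $f(p)\ge f^*+\gamma$.

The loss is $2$-Lipschitz in $p(X)$. Symmetrization, contraction and McDiarmid's inequality \cite[Chapter 26]{ssbd} give
\[
\sup_{\|p\|_1\le1/\tau}|\hat f(p)-f(p)|=O\big(\tau^{-1}\sqrt{\ln d/n}\big)
\]
for all $u$, with probability at least $1-d^{-3}$. Choose $n$ so that this is at most $\gamma/16$.

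\emph{Descent.} At the current $p$, let $e_i=\tanh p(x^{(i)})-x_u^{(i)}\in[-2,2]$ and $G(q)=\frac1n\sum_ie_iq(x^{(i)})$. Then
\[
\hat f(p)+G(q)\le\hat f(p+q)\le\hat f(p)+G(q)+\tfrac12\|q\|_1^2 .
\]
Start from $p=0$. In each round, if $G(p)>\gamma/16$, multiply $p$ by $1-\gamma\tau^2/16$. Otherwise, search for a monomial $x_J$ with $|G(x_J)|\ge2\tau$ and subtract $2\tau\sign(G(x_J))x_J$ from $p$. If none is found, stop. The search, described below, finds one whenever some monomial has $|G(x_J)|\ge2\rho$.

A monomial step decreases $\hat f$ by at least $2\tau^2$. While $\|p\|_1\le1/\tau$, a shrinking step decreases it by at least $(\gamma\tau)^2/512$. We have $\hat f(0)=\ln2$ and $\hat f\ge0$. By induction there are at most $1/(2\tau^2)$ monomial steps, $\|p\|_1\le1/\tau$ throughout, and there are $O((\gamma\tau)^{-2})$ rounds. At the end,
\[
\hat f(p)\le\hat f(p^*)+G(p)-G(p^*)\le\hat f(p^*)+\gamma/16+2\rho L\le f^*+3\gamma/16 .
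\]
Hence $f(p)\le f^*+\gamma/4$. The set $S$ of variables appearing in $p$ therefore contains every neighbor of $u$, and $|S|\le r/\tau^2$.

\emph{Pruning.} For each $v\in S$, repeat the descent on the variables $S\setminus\{v\}$, using exhaustive search. If $v$ is not a neighbor, the final empirical loss is at most $f^*+3\gamma/16$. If it is a neighbor, that loss is at least $f^*+15\gamma/16$. The first descent ended with $f^*-\gamma/16\le\hat f(p)\le f^*+3\gamma/16$, so comparison with $\hat f(p)+\gamma/2$ decides correctly. For all vertices together, pruning costs $dn\poly(L/\gamma)$.

\emph{Search.} All vertices perform their rounds together. Let $k=\lfloor r/2\rfloor$, and choose a uniformly random set $W$ of vertices. Let $J_1,J_2,J_3$ range over the subsets of its complement of sizes at most $k-1$, $k$ and $r-2k$, respectively. For each $J_3$, run one $(\rho,\tau)$-search.

The queries are indexed by $J_1$ and a searching vertex $u\in W$. They have entries $e_ix^{(i)}_{J_1}x^{(i)}_{J_3}/(2\sqrt n)$, where $e$ is the residual of $u$. The targets are indexed by $J_2$ and have entries $x_{J_2}^{(i)}/\sqrt n$. Each inner product equals $G(x_J)/2$ for a monomial of degree at most $r-1$ that avoids $u$.

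Any given pair $(u,J)$ is represented with probability at least $2^{-r}$. Each choice of $W$ requires $O(d^{r-2k})$ searches on lists of size $O(d^k)$. By Lemma \ref{lem:search}, $O(\ln(d/(\gamma\tau)))$ independent repetitions per round make the total failure probability at most $d^{-3}$. The resulting exponent is $r-2k+k\alpha+O(\epsilon)=\alpha_r+O(\epsilon)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A central machine can learn a sparse graphical model without examining all pairs of variables. For the three classes considered, $O(\log d)$ samples suffice to recover the whole graph in the pairwise case with the time exponent $2\omega/3+\epsilon$ previously known for one edge.

The results have limits. We do not improve the light bulb exponent or prove it optimal. The polynomials in the model parameters have degree $O(\epsilon^{-2})$, so the sample sizes are optimal in $d$ only. The algorithms rely on fast matrix multiplication, and we make no claim about their practical speed. Finally, Theorem \ref{thm:high} does not cover sparse GGMs that violate Assumption \ref{as:cond}.

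\end{document}
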